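# A Pythagorean theorem for Linear 3-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear 3-cut problem, one deletes nodes of minimum total weight from a digraph with terminals $s,r,t$ so that no $s\to r$, $r\to t$ or $s\to t$ path survives. Four numbers are attached to an instance: the optimum $\tau$, the value $\nu$ of the distance LP, and the minimum cut values $\mu_1$ from $s$ to $\{r,t\}$ and $\mu_2$ from $\{s,r\}$ to $t$. Bérczi, Chandrasekaran, Király and Madan proved that the supremum of $\tau/\nu$ is $\sqrt2$.

We determine, up to closure, which quadruples occur. Apart from the obvious linear inequalities there is exactly one constraint,
$$(\tau-\nu)^2\le 2(\nu-\mu_1)(\nu-\mu_2).$$
The constraint comes from a circle. Rounding with no loss in expected weight can guarantee the separation of $s$ from $r$ with probability $p$, and of $r$ from $t$ with probability $q$, exactly when $p^2+q^2\le1$. Our tight instances are certified by XOR codes, and they show that the advantage of network coding over routing for three ordered terminals has supremum exactly $\sqrt2$. Finally, we give a $1.707$-approximation for linear 4-cut and show that its integrality gap is at least $5/3$. The earlier bounds were $2$ and $3/2$.

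## 1 Introduction

We study cuts between linearly ordered terminals [5]. An instance of Lin-$k$-Cut consists of a digraph $D=(V,E)$, terminals $t_1,\dots,t_k$, and weights $w_v\ge0$ on the other nodes. A set $U$ of non-terminal nodes is an *$i$-separator* if $D-U$ has no path from $\{t_1,\dots,t_i\}$ to $\{t_{i+1},\dots,t_k\}$. It is a *linear $k$-cut* if it is an $i$-separator for every $i<k$. We assume that no arc goes from a terminal to a later terminal, so that such sets exist.

Let $\tau$ be the minimum weight of a linear $k$-cut, and let $\nu$ be the optimum of the *distance LP*
$$\min\Big\{\sum_v w_vx_v:\ x\ge0,\ \ x_{t_i}=0 \text{ for all } i,\ \ x(P)\ge1\text{ for every } t_i\to t_j \text{ path } P \text{ with } i<j\Big\}.$$
Here $x(P)$ is the sum of $x$ over the nodes of $P$. By duality, $\nu$ is the largest total flow that can be routed from earlier to later terminals within the capacities $w$. Splitting nodes or subdividing arcs converts between this problem and its arc-weighted version.

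For $k=3$ we call the terminals $s,r,t$, and we write $\mu_i$ for the minimum weight of an $i$-separator. Each $\mu_i$ is an ordinary minimum cut value, and
$$\max\{\mu_1,\mu_2\}\le\nu\le\tau\le\mu_1+\mu_2. \tag{1}$$
Bérczi, Chandrasekaran, Király and Madan [1] showed that $\tau\le\sqrt2\,\nu$ and that this constant is best possible. We ask for the whole picture: *which quadruples $(\mu_1,\mu_2,\tau,\nu)$ occur?*

### 1.1 Motivations

**Rounding without loss.** The algorithm of [1] exceeds the LP value in order to meet all requirements. Suppose instead that each node $v$ may be deleted with probability at most $x_v$. A random ball then gives a 1-separator or a 2-separator, whichever we prefer. Mixing these two choices gives success probabilities with $p+q=1$. We would like to know how far beyond this line one can go.

**Network coding.** Wang and Chen [8] found that coding can beat routing for a single stream with a deadline. Chekuri, Kamath, Kannan and Viswanath [3] related that setting to traffic between ordered terminals, which they call triangle-cast, and bounded the total coded rate by the minimum cut. For three terminals, the advantage of coding is therefore at most $\sqrt2$ by [1]. An integrality gap instance need not support a good code, so this argument does not show that the bound is tight.

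**Four terminals.** The general bounds recorded in [1] put the integrality gap of Lin-$k$-Cut between $2(1-1/k)$ and $\lceil\log_2k\rceil$. For $k=4$ this is the interval $[3/2,2]$, and we know of no published improvement. Chekuri and Madan [4, Corollary 1.3] proved that for each fixed $k$, assuming the Unique Games Conjecture (UGC), no polynomial-time algorithm achieves a constant ratio below the integrality gap.

### 1.2 Results

Our first theorem answers the question.

**Theorem 1.1.** *The closure of the set of quadruples $(\mu_1,\mu_2,\tau,\nu)$ of Lin-3-Cut instances is the set defined by (1) and*
$$(\tau-\nu)^2\le2(\nu-\mu_1)(\nu-\mu_2). \tag{2}$$
*Moreover, a linear 3-cut whose weight satisfies (1) and (2) in place of $\tau$ can be found in polynomial time.*

To see the geometry, define $a,b,c\ge0$ by
$$\mu_1=a+c,\qquad \mu_2=b+c,\qquad \tau=a+b+c.$$
Expanding gives $a^2+b^2-(\nu-c)^2=(\tau-\nu)^2-2(\nu-\mu_1)(\nu-\mu_2)$. So (1) and (2) together say that
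$$c+\sqrt{a^2+b^2}\ \le\ \nu\ \le\ a+b+c. \tag{3}$$
The integral cut pays for the two legs of a right triangle, while the LP may pay only for the hypotenuse.

Adding $c$ to both coordinates turns the vector $(a,b)$ towards the diagonal. Hence, when $\nu>0$, the approximation ratio on a given instance is at most
$$\frac{\mu_1+\mu_2}{\sqrt{\mu_1^2+\mu_2^2}}.$$
Taking $c=0$ shows that this bound on $\tau/\nu$ is tight, in the limit, for every ratio $\mu_1:\mu_2$. The constant $\sqrt2$ is the isosceles case.

The dual statement is the exact trade-off for rounding without loss.

**Theorem 1.2.** *For $p,q\in[0,1]$, the following are equivalent.*

1. *For every Lin-3-Cut instance and every feasible $x$, there is a random set $U$ with $\Pr[v\in U]\le x_v$ for all $v$, which blocks all $s\to r$ paths with probability at least $p$ and all $r\to t$ paths with probability at least $q$.*
2. $p^2+q^2\le1$.

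*When they hold, $U$ can be chosen so that it always blocks all $s\to t$ paths.*

The same norm governs communication when the weights are read as node capacities. The coding model is specified in Section 3.

**Theorem 1.3.** *If network coding achieves rates $R_{sr},R_{rt},R_{st}$ for the three terminal pairs, then*
$$R_{st}+\sqrt{R_{sr}^2+R_{rt}^2}\le\nu.$$
*Conversely, for any nonnegative rates and any $\epsilon>0$, there is a network in which XOR codes achieve these rates and $\nu$ exceeds the left side by at most $\epsilon$. In particular, over three-terminal networks, the ratio of the total coded rate to the optimal routing rate has supremum $\sqrt2$.*

Our last theorem applies these ideas to four terminals.

**Theorem 1.4.** *A linear 4-cut of weight at most $1.707\,\nu$ can be found in deterministic polynomial time. The integrality gap of Lin-4-Cut is at least $5/3$. Hence, assuming UGC, the problem has no polynomial-time $(5/3-\epsilon)$-approximation for any $\epsilon>0$.*

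These two bounds differ by less than $2.5\%$. We do not determine the exact gap for four terminals.

**Rounding.** We use the T-shaped cuts of [1], together with cuts that meet only some of the requirements. As in [1], and earlier in Karger et al. [6], the analysis bounds a local cutting density. For $p=q$, our density on T-shaped cuts is the one found in [1]. That density belongs to a one-parameter family of solutions, and the boundary conditions of this family give the circle.

**Lower bounds.** Blasiak [2] introduced network codes as certificates for directed multicut bounds and applied them to the grids of Saks, Samorodnitsky and Zosin [7]. We follow this idea on a triangular grid. It also explains the irrational weights of the gap instance in [1]: in the limit, they are the loads of a code. For four terminals we glue two triangles and use a lattice-path argument in the spirit of [1].

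**Organization.** Section 2 develops the rounding. Section 3 gives the tight instances and completes the proofs of Theorems 1.1–1.3. Sections 4 and 5 prove the two parts of Theorem 1.4.

## 2 Rounding without loss

We set up the rounding for general $k$, since Section 4 uses it again. Fix a feasible $x$. Let $d_i(v)$ be the minimum of $x(P)$ over all paths $P$ from $\{t_1,\dots,t_i\}$ to $v$, and put
$$f^+_i(v):=\min\{1,d_i(v)\},\qquad f^-_i(v):=\min\{1,d_i(v)-x_v\}.$$
Both vectors $f^\pm(v)$ lie in $\Delta:=\{f:1\ge f_1\ge\dots\ge f_{k-1}\ge0\}$. They satisfy
$$f^+(v)\le f^-(v)+x_v\mathbf 1,\qquad f^-(v)\le f^+(u)\ \text{ for every arc } u\to v. \tag{4}$$
At the terminal $t_j$, both vectors equal $1$ in the coordinates $i<j$ and $0$ in the others.

A *threshold tree* first tests whether $f_i\ge y$, for some coordinate $i$. After the answer yes, it may test whether $f_{i+1}\ge\theta^+$. After the answer no, it may test whether $f_{i-1}\ge\theta^-$. All thresholds lie in $(0,1)$.

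Number the leaves in order, with no before yes, and let $\ell(f)$ be the leaf reached by $f$. The function $\ell$ is nondecreasing on $\mathbb R^{k-1}$. The *cut of the tree* is
$$U:=\{v:\ \ell(f^-(v))<\ell(f^+(v))\}.$$
It contains no terminal. It depends only on the positions of the thresholds among the numbers $f_i^\pm(v)$, so the cuts of all trees can be listed in polynomial time.

**Claim 2.1.** *If the tree contains a test of coordinate $j$, then $U$ is a $j$-separator.*

*Proof.* By (4), the value $\ell(f^+(v))$ never increases along a path in $D-U$. The vectors of $t_1,\dots,t_k$ form an increasing sequence, so it suffices to show that $t_j$ and $t_{j+1}$ reach different leaves.

If $j=i$, the first test separates them. If $j=i+1$, both answer yes to the first test, and if $j=i-1$, both answer no. In these two cases the second test separates them. ∎

We specify a random tree by a closed interval $J\subset(0,1)$ and by continuous functions $\rho_1,\dots,\rho_{k-1}\ge0$ on $[0,1]$ whose sum is $1$.

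> **Random tree.** Choose $y$ uniformly from $(0,1)$, and choose the first coordinate to be $i$ with probability $\rho_i(y)$. If $y\notin J$, make no further test. If $y\in J$, include each second test whose coordinate exists, with $\theta^+$ uniform in $(0,y)$ and $\theta^-$ uniform in $(y,1)$.

The next lemma gives a sufficient condition for this rounding to lose nothing. We will obtain the functions $\rho_i$ from that condition. For $1\le i\le k-2$, let
$$\sigma_i(y):=\frac{\rho_i(y)}{y}+\frac{\rho_{i+1}(y)}{1-y}\quad\text{for }y\in J,\qquad \sigma_i(y):=0\quad\text{for }y\notin J.$$

**Lemma 2.1.** *Suppose that for every $f\in\Delta$,*
$$\Lambda(f):=\sum_{i=1}^{k-1}\rho_i(f_i)+\sum_{i=1}^{k-2}\int_{f_{i+1}}^{f_i}\sigma_i(y)\,dy\ \le\ 1.$$
*Then $\Pr[v\in U]\le x_v$ for every node $v$.*

*Proof.* Let $f:=f^-(v)$, and let $g(u)\in\Delta$ be the coordinatewise minimum of $f+u\mathbf 1$ and $\mathbf 1$. If $v\in U$, then $f$ and $f+x_v\mathbf 1$ reach different leaves by (4).

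Consider the first test at which they differ, and let $j$ be its coordinate. Its threshold equals $f_j+u=g_j(u)$ for some $u\in(0,x_v]$. If it is a second test, then the first test has the same answer along the whole segment from $f$ to $f+x_v\mathbf 1$. There are three kinds of events.

- The test is the first one, on coordinate $i$. This has probability at most $\int_0^{x_v}\rho_i(g_i(u))\,du$.
- The test is on coordinate $i+1$ and follows a yes on coordinate $i$. Then $g_{i+1}(u)=\theta^+<y\le g_i(u)$. The joint density of $(y,\theta^+)$ is $\rho_i(y)/y$ for $y\in J$.
- The test is on coordinate $i$ and follows a no on coordinate $i+1$. Then $g_{i+1}(u)<y<\theta^-=g_i(u)$. The joint density of $(y,\theta^-)$ is $\rho_{i+1}(y)/(1-y)$ for $y\in J$.

For each $i$, the last two events have total probability at most $\int_0^{x_v}\int_{g_{i+1}(u)}^{g_i(u)}\sigma_i(y)\,dy\,du$. Summing over all events gives
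$$\Pr[v\in U]\le\int_0^{x_v}\Lambda(g(u))\,du\le x_v.\qquad ∎$$

Now let $k=3$.

**Lemma 2.2.** *Let $p,q\ge0$ and $p^2+q^2=1$. There is a random tree with $\Pr[v\in U]\le x_v$ for all $v$ that tests only coordinate 1 with probability $1-q$, both coordinates with probability $p+q-1$, and only coordinate 2 with probability $1-p$.*

*Proof.* If $pq=0$, use a single test with a uniform threshold. Assume that $p,q>0$.

Since $\rho_2=1-\rho_1$, we have $\Lambda\equiv1$ as soon as $\rho_1'=-\sigma_1$. Outside $J$, this equation says that $\rho_1$ is locally constant. On $J$, it is equivalent to
$$\big(y(1-y)\rho_1(y)\big)'=-y.$$
Take $J:=[1-q,\,p]$ and, on $J$, the solution
$$\rho_1(y):=\frac{p^2-y^2}{2y(1-y)},\qquad \rho_2(y):=\frac{q^2-(1-y)^2}{2y(1-y)}.$$
Both functions are nonnegative on $J$. Their sum is $1$ precisely because $p^2+q^2=1$.

Since $\rho_2(1-q)=0$ and $\rho_1(p)=0$, we can extend them continuously by $\rho_1=1$ on $[0,1-q]$ and $\rho_2=1$ on $[p,1]$. Lemma 2.1 applies. The three probabilities are the lengths of $[0,1-q]$, $J$ and $[p,1]$. ∎

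By Claim 2.1, the cut in Lemma 2.2 is a 1-separator with probability at least $p$ and a 2-separator with probability at least $q$. It is always at least one of the two. This proves that 2 implies 1 in Theorem 1.2, and it proves the last sentence of that theorem.

*Proof of the inequality and the algorithm in Theorem 1.1.* Let $x$ be optimal. The algorithm considers the union of a minimum 1-separator and a minimum 2-separator, as well as the cuts of all trees that test both coordinates. It returns the lightest of these sets. Its weight $T$ satisfies $\tau\le T\le\mu_1+\mu_2$.

Taking the expected weight in Lemma 2.2, we get
$$\nu\ \ge\ (1-q)\mu_1+(p+q-1)T+(1-p)\mu_2 \tag{5}$$
whenever $p,q\ge0$ and $p^2+q^2=1$. Since $p+q\ge1$, this also holds with $\tau$ in place of $T$.

Write $\mu_1=a+c$, $\mu_2=b+c$ and $T=a+b+c$, where $a,b,c\ge0$. The right side of (5) becomes $c+pa+qb$, and its maximum over $(p,q)$ is $c+\sqrt{a^2+b^2}$. This gives (3), and hence (2), for $T$. The same computation applies to $\tau$. ∎

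## 3 Tight instances and network coding

In a code of block length $n$, there are three independent uniform messages, of $\lceil nR_{sr}\rceil$, $\lceil nR_{rt}\rceil$ and $\lceil nR_{st}\rceil$ bits. The subscripts give the origin and the destination of each message.

Transmissions follow a fixed schedule. In each transmission, a node sends one string of prescribed length to all its out-neighbors. The string is a function of the node's own messages and of what it has already heard. A non-terminal node $v$ may send $nw_v$ bits in total, and terminals are unrestricted.

Rates are *achievable* if they are a limit of rates for which arbitrarily long codes have error probability tending to zero.

The following cut bound is known (see [3]). We include a proof for this model.

**Lemma 3.1.** *Achievable rates satisfy*
$$\mu_1\ge R_{sr}+R_{st},\qquad \mu_2\ge R_{rt}+R_{st},\qquad \tau\ge R_{sr}+R_{rt}+R_{st}.$$

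*Proof.* Fix a set $U$ of non-terminal nodes, and let $Z$ be the list of all its transmissions. By induction over the schedule, everything known to a node $v\notin U$ is determined by $Z$ and by the messages of the terminals that reach $v$ in $D-U$. Call a triple of messages *good* if all three are decoded correctly.

If $U$ is a 1-separator, a good triple is determined by $Z$ and the $r\to t$ message. If $U$ is a 2-separator, then $Z$ determines both messages decoded by $t$, so a good triple is determined by $Z$ and the $s\to r$ message. If $U$ is both, these two statements show that $Z$ alone determines a good triple.

For large $n$, at least half of all triples are good, while $Z$ takes at most $2^{n\,w(U)}$ values. Take logarithms, divide by $n$ and let $n\to\infty$. ∎

### 3.1 Instance construction

Let $A,B$ be positive integers, and let $M:=\lfloor\sqrt{A^2+B^2}\rfloor+1$. Note that $A,B<M$. The instance $G(A,B)$ has non-terminal nodes $(i,j)$ for $1\le j\le i\le M$, and the following arcs:

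- from $(i,j)$ to each of $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$ that exists;
- $s\to(1,1)$ and $(M,M)\to t$;
- $r\to(i,1)$ and $(M,j)\to r$ for all $i$ and $j$.

Nodes with $j<i$ have weight $1$. With $z^+:=\max\{z,0\}$, the diagonal weights are
$$w_{(i,i)}:=(A-i+1)^++(i-M+B)^+.$$
For $A=B$, dividing by $2A$ gives the weights of the gap instance in [1], up to lower-order terms.

### 3.2 Proof of tightness

**Lemma 3.2.** *The vector equal to $1/M$ on all non-terminal nodes of $G(A,B)$ is feasible. Its value is less than $\sqrt{A^2+B^2}+3/2$.*

*Proof.* Every path from a terminal to a later terminal contains such a path with no terminal in its interior. Along this subpath, one of the two coordinates grows from $1$ to $M$ in steps of at most one. So the vector is feasible. Its value is
$$\frac{M(M-1)+A(A+1)+B(B+1)}{2M}\ \le\ M+\frac{A+B-M}{2M}\ <\ M+\frac12.\qquad ∎$$

**Lemma 3.3.** *In $G(A,B)$, an error-free XOR code of block length one delivers $A$ bits from $s$ to $r$ and $B$ bits from $r$ to $t$. Moreover, $(\mu_1,\mu_2,\tau)=(A,B,A+B)$.*

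*Proof.* Let the bits of $s$ be $\alpha_1,\dots,\alpha_A$, and let the bits of $r$ be $\beta_{M-B+1},\dots,\beta_M$. Set all other $\alpha_j$ and $\beta_i$ to zero. Sums are taken modulo two. The transmissions are as follows.

- The terminals $s$ and $r$ send their own bits.
- A node $(i,j)$ with $j<i$ sends $X_{ij}:=\alpha_j+\beta_i$.
- A node $(i,i)$ sends the bits $\alpha_j$ with $i\le j\le A$ and the bits $\beta_l$ with $M-B<l\le i$.

Each non-terminal node sends exactly as many bits as its weight. The transmission of $(i,i)$ also reveals $X_{ii}:=\alpha_i+\beta_i$.

We schedule the terminals first and then the other nodes by increasing $i+j$. Each node can compute its transmission:

- The node $(1,1)$ hears $s$.
- For $i>1$, the node $(i,1)$ hears $r$ and computes $X_{i1}=X_{i-1,1}+\beta_{i-1}+\beta_i$.
- For $1<j<i$, the node $(i,j)$ computes $X_{ij}=X_{i-1,j}+X_{i,j-1}+X_{i-1,j-1}$.
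- For $i>1$, the node $(i,i)$ learns $\alpha_{i-1}$ from $(i-1,i-1)$, together with all the bits it needs except $\beta_i$. It computes $\beta_i=X_{i,i-1}+\alpha_{i-1}$.

Finally, $t$ hears its message from $(M,M)$. The terminal $r$ knows $\beta_M$ and recovers $\alpha_j=X_{Mj}+\beta_M$.

Lemma 3.1 now gives the three lower bounds on the cut values. They are attained because $\{(1,1)\}$ is a 1-separator of weight $A$ and $\{(M,M)\}$ is a 2-separator of weight $B$. ∎

*Completion of the proof of Theorem 1.1.* Gluing two instances at their terminals adds their quadruples, because only paths with no interior terminal matter for each of the four values. Weights can also be scaled. The closure of the set of quadruples is therefore a convex cone.

Given $a,b\ge0$, take $A=\lfloor\lambda a\rfloor+1$ and $B=\lfloor\lambda b\rfloor+1$, and divide the weights of $G(A,B)$ by the integer $\lambda$. By Lemmas 3.2 and 3.3 and inequality (3), the quadruple tends to $(a,b,a+b,\sqrt{a^2+b^2})$ as $\lambda\to\infty$.

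The paths $s\to v\to r$, $r\to v\to t$ and $s\to v\to t$, with $w_v=1$, give the quadruples $(1,0,1,1)$, $(0,1,1,1)$ and $(1,1,1,1)$. Nonnegative combinations of these points and the limits above cover the region (3). ∎

*Completion of the proof of Theorem 1.2.* In $G(A,B)$, every $s\to t$ path uses both $(1,1)$ and $(M,M)$. Because of the arc $(M,M)\to r$, a set that blocks all $s\to r$ paths is a 1-separator. Because of the arc $r\to(1,1)$, a set that blocks all $r\to t$ paths is a 2-separator. By Lemma 3.3, every set $U$ of non-terminal nodes satisfies
$$w(U)\ge A\cdot\mathbf 1[U\text{ blocks }s\to r]+B\cdot\mathbf 1[U\text{ blocks }r\to t].$$
Apply statement 1 to the vector of Lemma 3.2. We get $pA+qB<\sqrt{A^2+B^2}+3/2$ for all $A$ and $B$. Letting $(A,B)$ grow in the direction $(p,q)$ gives $p^2+q^2\le1$. ∎

*Proof of Theorem 1.3.* Substitute Lemma 3.1 into (5), with $\tau$ in place of $T$. This gives $\nu\ge R_{st}+pR_{sr}+qR_{rt}$. Maximizing over $(p,q)$ proves the inequality.

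For the converse, use the scaled instance above with $(a,b)=(R_{sr},R_{rt})$ and $\lambda$ large. Add a path $s\to v\to t$ with $w_v=R_{st}$. Lemma 3.3 supplies the code and Lemma 3.2 bounds $\nu$.

Finally, the inequality bounds the total rate by $\sqrt2\,\nu$, and the rates $(1,1,0)$ approach this ratio. ∎

## 4 A 1.707-approximation algorithm for Lin-4-Cut

Let $k=4$. Suppose that
$$\rho_1'=-\sigma_1\qquad\text{and}\qquad\rho_3'=\sigma_2. \tag{6}$$
Then the integrals in Lemma 2.1 telescope, and $\Lambda(f)=\rho_1(f_2)+\rho_2(f_2)+\rho_3(f_2)=1$. We look for a solution of (6) that is symmetric under $y\mapsto1-y$. Put
$$\gamma:=1-2^{-1/3},\qquad J:=[\gamma,1-\gamma],\qquad z:=y(1-y),\qquad z_0:=\gamma(1-\gamma),$$
$$\varphi(y):=\frac{z-z_0}{3}+\frac16\ln\frac z{z_0}.$$

**Lemma 4.1.** *On $J$, let*
$$\rho_2:=\frac\varphi z,\qquad \rho_1:=y(1-\rho_2)+\varphi',\qquad \rho_3:=(1-y)(1-\rho_2)-\varphi'.$$
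*Let $(\rho_1,\rho_2,\rho_3)$ be $(1,0,0)$ to the left of $J$ and $(0,0,1)$ to the right of $J$. These functions are continuous and nonnegative, their sum is $1$, and they satisfy (6) away from the endpoints of $J$.*

*Proof.* The sum is clearly $1$. We also have $\rho_3(y)=\rho_1(1-y)$ and $\rho_2(y)=\rho_2(1-y)$. Differentiation gives
$$z\varphi'=(1-2y)\Big(\frac z3+\frac16\Big),\qquad (z\varphi')'=-2z.$$

We have $\varphi(\gamma)=0$. The equation $\varphi'(\gamma)=1-\gamma$ simplifies to $2(1-\gamma)^3=1$, so it holds by the choice of $\gamma$. Thus the functions take the values $(1,0,0)$ at $\gamma$. By symmetry, they are continuous at both endpoints of $J$.

On $J$ we have $y\rho_1=y^2+y\varphi'-y\varphi/(1-y)$. Therefore
$$(y\rho_1)'=\frac{2z+(z\varphi')'}{1-y}-\frac{\varphi}{(1-y)^2}=-\frac{y\rho_2}{1-y}.$$
This is the first equation of (6), and the second follows by symmetry. Outside $J$, both equations are trivial.

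Finally, $\rho_2\ge0$ because $z\ge z_0$ on $J$. Hence $y\rho_1$ is nonincreasing on $J$. It vanishes at $1-\gamma$, so $\rho_1\ge0$. By symmetry, $\rho_3\ge0$. ∎

*Proof of the upper bound in Theorem 1.4.* Let $x$ be optimal. For a set $I$ of coordinates, let $U_I$ be a lightest cut among the trees that test exactly $I$, and let $W_I$ be its weight. The algorithm returns the lightest of
$$U_{123},\qquad U_1\cup U_{23},\qquad U_{12}\cup U_3,\qquad U_{12}\cup U_{23}.$$
All four sets are linear 4-cuts by Claim 2.1. Let $T$ be the weight of the output.

Put $m:=\int_J\rho_2$ and $h:=\int_J\rho_1=\int_J\rho_3$, so that $2\gamma+2h+m=1$. Lemmas 2.1 and 4.1 give
$$\nu\ \ge\ \gamma(W_1+W_3)+h(W_{12}+W_{23})+mW_{123}.$$
If $h\ge\gamma$, the right side equals
$$\gamma(W_1+W_{23})+\gamma(W_{12}+W_3)+(h-\gamma)(W_{12}+W_{23})+mW_{123},$$
which is at least $(\gamma+h+m)T=\frac{1+m}{2}\,T$. If $h<\gamma$, the right side is at least $(2h+m)T=(1-2\gamma)T$.

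Appendix A shows that $m>0.172$, and $1-2\gamma>0.587$. In both cases $\nu\ge0.586\,T$, so $T\le1.707\,\nu$. ∎

## 5 Integrality gap of Lin-4-Cut

**Remark.** The value $5/3$ is suggested by the circle. Suppose that a rounding without loss tests each coordinate with probability $p$. Treating coordinates 2 and 3 as one, we expect it to test coordinate 1 alone with probability at least $1-\sqrt{1-p^2}$, and likewise for coordinate 3. This leaves at most $2\sqrt{1-p^2}-1$ for coordinate 2, which forces $p\le3/5$. This reasoning only motivates the construction. The proof does not use it.

### 5.1 Instance construction

We describe the instance with arc weights. Fix $M\ge2$. A *page* has nodes $(i,j)$ for $0\le j\le i\le M$, and two kinds of arcs:

- uncuttable arcs from $(i,j)$ to each of $(i-1,j)$ and $(i,j-1)$ that exists;
- for $1\le j\le i\le M$, a cuttable arc $(i-1,j-1)\to(i,j)$, called the *cell* $[i,j]$.

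Take two pages and identify their nodes $(i,i)$ and their cells $[i,i]$. The common part is the *spine*. Let $t_1=(0,0)$ and $t_4=(M,M)$. The corner $(M,0)$ is $t_2$ on the first page and $t_3$ on the second.

Cells off the spine have weight $1$. The cell $[i,i]$ has weight $M\,\omega(i/M)$, where
$$\omega(\eta):=\max\Big\{0,\ \tfrac35-2\eta,\ \tfrac25-\eta,\ \eta-\tfrac35,\ 2\eta-\tfrac75\Big\}.$$
To obtain a node-weighted instance, subdivide each cell by a node of the same weight, and give the original non-terminal nodes weight $2M$. Both lemmas below then remain valid.

### 5.2 Proof of gap

**Lemma 5.1.** *The instance satisfies $\nu\le\frac65M+O(1)$.*

*Proof.* Map $(i,j)$ to $(i,j,j)$ on the first page and to $(i,i,j)$ on the second. The terminals go to $(0,0,0)$, $(M,0,0)$, $(M,M,0)$ and $(M,M,M)$. Each coordinate increases by one along a cell, and no coordinate increases along any other arc.

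Assigning $1/M$ to each cell is therefore feasible. The value of this solution is $M-1+\sum_{i=1}^M\omega(i/M)$, and $\int_0^1\omega=1/5$. ∎

**Lemma 5.2.** *The instance satisfies $\tau\ge2M-4$.*

*Proof.* Delete a set of cells that forms a linear 4-cut. Let $L(v)$ be the least $e$ such that $t_e$ still reaches $v$. This is defined because $t_4$ reaches every node along uncuttable arcs. We have $L(t_e)=e$, and $L$ does not increase along any surviving arc. In particular, on each page $L(i,j)$ is nondecreasing in both $i$ and $j$.

For $e\in\{1,2,3\}$, call $[i,j]$ an *$e$-cell* if $L(i-1,j-1)\le e<L(i,j)$. Every $e$-cell has been deleted. The spine contains exactly one $e$-cell $[y_e,y_e]$, and $y_1\le y_2\le y_3$.

**Claim 5.1.** *On the page with corner $t_c$, there is a sequence $P_e$ of $e$-cells that starts at $[y_e,y_e]$ and moves from $[i,j]$ to $[i+1,j]$ or $[i,j-1]$ at each step. It ends with $j=1$ if $e<c$, and with $i=M$ if $e\ge c$.*

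*Proof of the claim.* Let $[i,j]$ be an $e$-cell that does not satisfy the ending condition.

Suppose that $L(i,j-1)\le e$. Then $i<M$. For $e\ge c$ this holds by assumption, and for $e<c$ it holds because $L(M,j-1)\ge c$. By monotonicity, $[i+1,j]$ is an $e$-cell.

Suppose that $L(i,j-1)>e$. Then $j>1$. For $e<c$ this holds by assumption, and for $e\ge c$ it holds because $L(i,0)\le c$. By monotonicity, $[i,j-1]$ is an $e$-cell.

Each step increases $i-j$ by one, so the sequence terminates. ∎

We now count deleted cells off the spine, starting with the first page. There $P_1$ ends with $j=1$, while $P_2$ and $P_3$ end with $i=M$.

The union $P_1\cup P_2$ has at least $(y_1-1)+(M-y_2)$ cells off the spine. This is clear if the two sequences are disjoint. Otherwise, let $[i,j]$ be their last common cell. Counting $P_1$ up to this cell, and both sequences after it, gives at least $(i-j)+(j-1)+(M-i)=M-1$ cells. This suffices because $y_1\le y_2$.

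If $P_3$ avoids $P_1\cup P_2$, it adds at least $M-y_3$ cells. Otherwise, its first cell $[i,j]$ in that union has $i\ge y_3$ and $j\le y_2$, so it adds at least $y_3-y_2-1$ cells. The first page therefore contributes at least
$$M-2+y_1-y_2+\min\{M-y_3,\ y_3-y_2\}.$$

On the second page, count $P_2\cup P_3$ first and then add $P_1$. The same argument gives at least
$$M-2+y_2-y_3+\min\{y_1,\ y_2-y_1\}.$$

Put $\eta_e:=y_e/M$. The sum of these two bounds is $M(2-\delta_1-\delta_3)-4$, where
$$\delta_1:=(\eta_2-2\eta_1)^+,\qquad \delta_3:=(2\eta_3-\eta_2-1)^+.$$
It remains to show that the distinct cells among the $[y_e,y_e]$ have total weight at least $M(\delta_1+\delta_3)$. Note that $\delta_1>0$ implies $y_1<y_2$, and $\delta_3>0$ implies $y_2<y_3$. There is nothing to prove if both vanish.

- If only $\delta_1$ is positive, then $\omega(\eta_1)+\omega(\eta_2)\ge(\frac35-2\eta_1)+(\eta_2-\frac35)=\delta_1$.
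- If only $\delta_3$ is positive, then $\omega(\eta_2)+\omega(\eta_3)\ge(\frac25-\eta_2)+(2\eta_3-\frac75)=\delta_3$.
- If both are positive, then $\omega(\eta_1)+\omega(\eta_3)\ge2\eta_3-2\eta_1-\frac45>\delta_1+\delta_3$. ∎

Letting $M\to\infty$ in Lemmas 5.1 and 5.2 shows that the integrality gap is at least $5/3$. The hardness statement follows from the theorem of Chekuri and Madan quoted in Section 1.1. This finishes the proof of Theorem 1.4.

## Appendix A Integral of $\rho_2$

We show that $m=\int_J(\varphi/z)\,dy>0.172$. Substitute $\xi=\ln\frac y{1-y}$, so that
$$d\xi=\frac{dy}{z},\qquad \frac{d}{d\xi}\ln z=-\tanh(\xi/2).$$
The interval $J$ becomes $[-\xi_0,\xi_0]$, where $\xi_0=\ln\frac{1-\gamma}\gamma$. Integrating the logarithmic term by parts gives
$$3m=(1-2\gamma)-2z_0\xi_0+\int_0^{\xi_0}\xi\tanh(\xi/2)\,d\xi.$$

From $2^{-1/3}=0.793700\ldots$ we get $1-2\gamma>0.5874$, $z_0<0.1638$ and $1.347<\xi_0<1.348$. In particular, $2z_0\xi_0<0.4417$. Since $\tanh u\ge u-u^3/3$ for $u\ge0$, the last integral is at least
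$$\frac{1.347^3}{6}-\frac{1.347^5}{120}>0.3703.$$
Hence $3m>0.5874-0.4417+0.3703=0.516$, as required.
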